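# Scheduling a Fleet of Drones for Tasks with Different Periods: With Small Integer Benefits, Harmonic Periods Are Solvable in Randomized Polynomial Time and Arbitrary Periods Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kats and Levner maximize the average benefit per drone in cubic time when all tasks have the same period. We let each of the $n$ tasks have its own period, a whole number of days, and assume that every task and every setup is shorter than a day. The timetable then repeats only after $H$ days, where $H$ can be exponential in the input size. For harmonic periods (of any two, one divides the other) and integer benefits between $0$ and $W$, a randomized algorithm finds the exact optimum and the optimal fleet size in time polynomial in $n$, $\log H$ and $W$. For harmonic periods and benefits of any size, some optimal schedule has a description of polynomial size that can be checked in polynomial time. For arbitrary periods the problem is PSPACE-complete, even with zero setups and benefits in $\{5,6,7\}$.

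**Keywords:** periodic scheduling; fleet of drones; harmonic periods; randomized algorithm; PSPACE-completeness

## 1. Introduction

The work of a drone fleet rarely has a single rhythm. Deliveries may be daily, inspections weekly and surveys quarterly, with sporadic flights in between. The classical theory of periodic fleets assumes one period for all tasks. Within it, Kats and Levner [1] find the fleet and the assignment with the greatest benefit per drone. They close by asking for further solvable cases, and they name periodic and sporadic tasks as a target.

Different periods can be brought to a common one, the hyperperiod $H$, but the resulting assignment problem has exponential size. Even an optimal schedule is too long to write out. We ask when this explosion can be avoided without giving up exactness. Under the assumptions of Section 3 we prove three results.

- **Harmonic periods.** With integer benefits between $0$ and $W$, the optimum can be computed, with small error probability, in time polynomial in $n$, $\log H$ and $W$. So can the optimal assignment for any requested day (Theorem 1). For a given number $K$ of drones, the method applies to any calendar built by repeated concatenation, in time polynomial also in $K$ and in the length of the calendar's description. This covers seasons, cancellations and sporadic tasks.
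- **Benefits of any size.** For the same calendars, an optimal schedule has a short, verifiable description (Theorem 2).
- **Arbitrary periods.** Without the divisibility condition, the problem is PSPACE-complete, even for benefits in $\{5,6,7\}$ (Theorem 3).

The algorithm is polynomial in $W$. We do not obtain one that is polynomial in $\log W$.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 turns it into a disjoint-paths problem, and Section 5 into a matrix product. Section 6 gives the algorithm. Section 7 treats benefits of any size, Section 8 treats arbitrary periods, and Section 9 concludes.

## 2. Previous work

For a common period, the minimum fleet was found in polynomial time by Karzanov and Livshits [2] and by Orlin [3]. Kats and Levner treated non-Euclidean setup times [4] and benefit per drone [1]. Orlin [5] minimized average cost for a fixed fleet. Recent work on balanced and fair assignments [6,7] also uses a common period.

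Korst, Aarts, Lenstra and Wessels [8] studied the number of processors needed by operations with individual periods, without benefits. For a single vehicle, long horizons are handled by max-plus matrix products; see, for example, [9]. Applied to a fleet, that approach needs a number of states exponential in the number of vehicles. Succinct input often makes optimization PSPACE-hard, as Orlin [10] showed for periodic specifications and Lengauer and Wagner [11] for network flow on hierarchical graphs. To our knowledge, no exact algorithm for the benefit problem with different periods was known that is polynomial in both $n$ and $\log H$, even for bounded benefits.

Our proofs borrow several tools.

- Disjoint paths are encoded by determinants [12,13], and costs by exponents [14]. Kratsch and Wahlström [15] and Assadi, Khanna, Li and Tannen [16] use random matrices to compress unweighted networks with few terminals.
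- Our rounding step is a power-series analogue of the graded decompositions used for long matrix products [17] and of precision tracking in $p$-adic linear algebra [18]. What makes it yield exact answers here is a property of fleets, Proposition 4.
- Section 7 uses the inverse-matrix formula for edge frequencies, familiar from dimer theory [19]. Its dimension bound is related to the dimension of the tropical Grassmannian [20]. The verification uses the spanning-set technique of Raz and Shpilka [21].
- Section 8 follows the bottleneck computations of Cai and Furst [22], and uses Barrington's theorem [23] and Chinese remaindering in logarithmic depth [24].

## 3. Description of the problem

There are $n$ task types. Each type starts at a fixed time of day, and every duration and setup time is shorter than a day. As in [1], there are then *lags* $k_{ij}\in\{0,1,2,3\}$ with the following meaning. A drone that starts a task of type $i$ on day $t$ can next start a task of type $j$ on day $t'$ if and only if $t'-t\ge k_{ij}$. The pairs with $k_{ij}=0$ form an acyclic digraph, because starting times increase along them. No triangle inequality is assumed.

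Performing type $j$ next after type $i$ earns the *benefit* $e_{ij}$, where $0\le e_{ij}\le W$ and $W\ge1$. Benefits are integers, except in Section 7.

A *calendar* is a word $S_0S_1\cdots S_{H-1}$ whose letters are subsets of $\{1,\dots,n\}$. It is repeated forever. There is a task $(i,t)$ for each $i\in S_{t\bmod H}$. Let $T\ge1$ be the number of tasks in $H$ days.

A *schedule* is a bijection that gives each task $(i,t)$ a successor $(j,t')$ with $t'-t\ge k_{ij}$, and that commutes with a shift by $H$ days. We call such a pair a *link*. The benefit $E$ of the schedule is the sum of $e_{ij}$ over the links leaving the tasks of one hyperperiod. Every midnight is crossed by the same number $K$ of links, and this is the number of drones. Thus $K=\sum(t'-t)/H$, summed over the same links.

**Problem A.** Type $i$ occurs on the days $t\equiv\varphi_i\pmod{p_i}$, where $0\le\varphi_i<p_i$ are given in binary, and $H=\operatorname{lcm}(p_1,\dots,p_n)$. Find a schedule that maximizes $E/K$.

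When all $p_i=1$, this is the problem of [1].

**Remark 1.** Nothing is gained by schedules that repeat only after $qH$ days. Averaging the $q$ shifts of such a schedule gives a fractional assignment, which is a convex combination of schedules with period $H$. One of these has at least the same ratio.

A *program* for a calendar is a list of $m$ symbols. Each symbol is either a letter or the concatenation $X=YZ$ of two earlier symbols. The last symbol, $X_*$, is the calendar, and we assume that every symbol is used in it.

**Problem B.** Given a program and a number $K$, find the greatest benefit $E(K)$ of a schedule with at most $K$ drones, or report that there is no such schedule.

Benefits are nonnegative, so the optimum of Problem A is $\max_K E(K)/K$. The next two propositions reduce the harmonic case of Problem A to Problem B.

**Proposition 1.** If the periods are harmonic, a program with $O(n(n+\log H))$ symbols can be constructed in polynomial time.

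*Proof.* Number the types so that $p_1\mid p_2\mid\cdots\mid p_n$, and put $p_0=1$. Let $w_i$ be the calendar of types $1,\dots,i$ over $p_i$ days, with $w_0$ a single empty day. Then $w_i$ is $w_{i-1}$ repeated $p_i/p_{i-1}$ times, with one letter changed.

Repeated doubling forms this power with $O(1+\log(p_i/p_{i-1}))$ new symbols. The derivation tree therefore always has depth $O(n+\log H)$. A letter is changed by making new copies of the symbols on one root-to-leaf path. ∎

The same operation adds a sporadic task or cancels a flight on any chosen day.

**Proposition 2.** For any periods, Problem A has an optimal schedule with at most $n^2(n+3)$ drones.

*Proof.* Take any schedule, and let $m_{ij}$ be its number of links from type $i$ to type $j$ per hyperperiod. We build a schedule with the same numbers, hence the same benefit, and few drones.

For each pair with $m_{ij}>0$ and each integer $s$, place a marker $(i,j,s)$ at the point $sH/m_{ij}$. Fix $i$. Sort the markers with first index $i$ by position, breaking ties by $j$. Number them consecutively, giving $0$ to the first one at a nonnegative position. Since $\sum_jm_{ij}=H/p_i$, the marker at a point $x$ gets a number $r$ with
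$$x/p_i\le r\le x/p_i+n-1 .$$
Call the task $(i,\varphi_i+rp_i)$ the *tail* of this marker. Its day lies in $[x,x+np_i)$. Using second indices in the same way, give each marker $(i,j,s)$ a *head*, which is a task of type $j$ on a day at least $x$. Every task is a tail once and a head once.

Link the tail of $(i,j,s)$ to the head of $(i,j,s+n+3)$. Since $H/m_{ij}\ge p_i$, the gap is at least $(n+3)p_i-np_i\ge3$ days, so the link is allowed.

The markers in $[0,H)$ have the same set of heads as of tails. Advancing $s$ by $n+3$ increases the sum of the head days of each pair $(i,j)$ by $(n+3)H$. Hence the gaps sum to at most $n^2(n+3)H$. ∎

**Illustrative example.** Three types occupy disjoint parts of the day, in the order $1,2,3$, with zero setups. Their periods are $1$, $2$ and $2^{40}$, and all phases are zero. Let $e_{22}=4$, and let all other benefits be $1$.

One drone earns $E(1)=T=3\cdot2^{39}+1$. Two drones, one of them reserved for type 2, earn $E(2)=3\cdot2^{40}+1$, and more drones earn no more. So one drone is optimal, by a margin of $1/2$. If $e_{13}$ is raised to $3$, then $E(1)$ is unchanged, $E(2)$ grows by $2$, and two drones become optimal. A single link in the hyperperiod decides the fleet size.

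## 4. Reduction to a graph problem

Fix $K$. At a midnight, a drone is in *condition* $(i,a)$ if its last task had type $i$ and started $a$ days before the coming day. Here $a\in\{1,2,3\}$, and $3$ means "at least 3". Make $K$ copies of each condition and call them *slots*. There are
$$N=3nK$$
slots.

The *day graph* of a letter $S$ has $N$ input slots, $N$ output slots and a vertex for each task type in $S$. Its arcs are listed below. An arc at a condition is present for every slot of that condition.

| Kind | Arc | Cost |
|---|---|---|
| 1 | input $(i,a)\to$ output $(i,\min(a+1,3))$ | $0$ |
| 2 | input $(i,a)\to$ task $j$, if $a\ge k_{ij}$ | $W-e_{ij}$ |
| 3 | task $i\to$ task $j$, if $k_{ij}=0$ | $W-e_{ij}$ |
| 4 | task $j\to$ output $(j,1)$ | $0$ |
| 5 | input $(i,3)\to$ output $(j,1)$ | $W$ |

Arcs of kind 5 let a drone that has been idle for long enough pretend, for a fee, that it has just performed type $j$. They do not change the optimum, but they are needed for Proposition 4.

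The graph of a word $X$ is obtained by identifying the outputs of each day with the inputs of the next. It is acyclic. Throughout, $A$, $B$ and $C$ denote sets of $K$ slots.

A *routing* of $X$ from $A$ to $B$ consists of $K$ vertex-disjoint paths that cover all task vertices and lead from the slots $A$ at the first midnight to the slots $B$ at the last. Let $f_X(A,B)$ be its least cost, or $\infty$ if there is none. Put $\mu_X=\min_{A,B}f_X(A,B)$. Then
$$f_{YZ}(A,B)=\min_C\,\bigl[f_Y(A,C)+f_Z(C,B)\bigr].\tag{1}$$
On one day a routing uses at most $n+K$ arcs. Its cost on that day is at most $\Gamma/10$, where
$$\Gamma=10(n+K)W .$$

**Proposition 3.** A schedule with at most $K$ drones exists if and only if $\min_Af_{X_*}(A,A)$ is finite. In that case
$$E(K)=WT-\min_Af_{X_*}(A,A).$$

*Proof.* Given a schedule, assign distinct slots of the right conditions to the links crossing each midnight, with period $H$. Keep unused drones in condition $(1,3)$. This gives a routing from some $A$ to $A$ of cost $WT-E$.

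Conversely, repeat a routing from $A$ to $A$ forever. The shift by $H$ days permutes the $K$ resulting paths. So each path contains either no task or infinitely many in both directions.

Link consecutive tasks on each path, say $(i,t)$ and $(j,t')$. If no arc of kind 5 lies between them, the link is allowed and this part of the path costs $W-e_{ij}$. Otherwise $t'-t\ge3$, so the link is again allowed, and the part costs at least $W$. We obtain a schedule with at most $K$ drones whose benefit is at least $WT$ minus the cost. ∎

A routing from $A$ to $A$ that attains this minimum will be called *optimal*. Its arcs on day $t$ tell every drone what to do on that day.

The numbers $f_X(A,B)$ can be exponentially large. However, they are all close to one another.

**Proposition 4.** For every word $X$, each finite value $f_X(A,B)$ is at most $\mu_X+\Gamma$.

*Proof.* First consider a word of five days. We claim that if some routing starts at $A$ and some routing ends at $B$, then there is a routing from $A$ to $B$.

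Merge the slots of each condition at each midnight. Replace each task vertex by an entrance with demand $1$ and an exit with supply $1$, with no arc between them. Put the supplies given by $A$ at the first midnight and the demands given by $B$ at the last. Leave all arcs uncapacitated.

An integer flow in this network yields a routing, since at most $K$ paths are in any one condition and they can be given distinct slots. Total supply equals total demand. By Gale's theorem [25], a flow exists if and only if every vertex set $U$ with no leaving arc has supply at most its demand.

Using arcs of kinds 1 and 5, every condition at the first midnight reaches every condition at the last. Indeed, two days lead to a condition $(i,3)$, and an arc of kind 5 on day $6-a$ of the five then leads to $(j,a)$ at the end. There are two cases.

- If $U$ contains a vertex of the first midnight, it contains all vertices of the last. Its demand at the last midnight is then $K$, whatever $B$ is. The required inequality follows from the routing that starts at $A$.
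- Otherwise the supply and demand of $U$ do not depend on $A$. The inequality follows from the routing that ends at $B$.

This proves the claim.

Now let $f_X(A,B)$ be finite. If $X$ has fewer than ten days, then $f_X(A,B)\le\Gamma$. Otherwise take a routing of cost $\mu_X$. By the claim, its first five days can be replaced so that it starts at $A$, and its last five so that it ends at $B$. This adds at most $\Gamma$ to the cost. ∎

By (1) and Proposition 4,
$$\mu_Y+\mu_Z\le\mu_{YZ}\le\mu_Y+\mu_Z+2\Gamma\qquad\text{whenever }\mu_{YZ}<\infty.\tag{2}$$

**Remark 2.** Proposition 4 does not allow us to solve short windows separately. Each cut may lose benefit, and Section 8 shows that optimal decisions can depend on the whole hyperperiod.

## 5. Reduction to a product of matrices

Let $\mathbb F$ be a finite field and $\theta$ an indeterminate. The *order* $\operatorname{ord}$ of a Laurent polynomial is its least exponent, with $\operatorname{ord}0=\infty$. The order of a matrix is the least order of an entry. We write $O(\theta^d)$ for a term of order at least $d$.

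For an $N\times N$ matrix $M$, let $M^\wedge$ be the matrix of its $K\times K$ minors. The Cauchy–Binet formula says that $(MM')^\wedge=M^\wedge M'^\wedge$.

We define a matrix $P_X$, indexed by pairs $(A,B)$, for each symbol $X$. All random elements below are independent and uniform in $\mathbb F$.

- For a letter $S$, give each arc $a$ of the day graph the weight $z_a\theta^{\operatorname{cost}(a)}$, with $z_a$ random. Let $P_S(A,B)$ be the sum, over routings from $A$ to $B$, of the product of the arc weights times the sign of the induced bijection $A\to B$.
- For $X=YZ$, choose a random diagonal $N\times N$ matrix $D_X$ and put $P_X=P_YD_X^\wedge P_Z$.

Choose one more random diagonal matrix $D_0$. For a set $U$ of slots, $D|U$ denotes $D$ with the entries outside $U$ replaced by zero.

**Proposition 5.** Let $|\mathbb F|\ge(m+1)8^N(n+K)/\delta$. With probability at least $1-\delta$, the following hold for all symbols and all $A,B,U$.

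(a) $\operatorname{ord}P_X(A,B)=f_X(A,B)$.

(b) For $X=YZ$, the $(A,B)$ entry of $P_Y(D_X|U)^\wedge P_Z$ has order $\min_{C\subseteq U}[f_Y(A,C)+f_Z(C,B)]$.

(c) The trace of $(D_0|U)^\wedge P_{X_*}$ has order $\min_{A\subseteq U}f_{X_*}(A,A)$.

*Proof.* Treat the symbols in turn. For a letter, distinct routings give distinct monomials in the $z_a$. So if $f_S(A,B)$ is finite, the coefficient of $\theta^{f_S(A,B)}$ is a nonzero polynomial in the $z_a$ of degree at most $n+K$. All lower coefficients vanish.

For $X=YZ$, fix earlier choices that satisfy (a). If $\rho_c$ are the diagonal entries of $D_X$, the entry in (b) is
$$\sum_{C\subseteq U}P_Y(A,C)\,P_Z(C,B)\prod_{c\in C}\rho_c .$$
Distinct sets $C$ give distinct monomials in $\rho$. So the coefficient at the claimed order, if that order is finite, is a nonzero polynomial in $\rho$ of degree $K$. Taking $U$ to be all slots gives (a) for $X$, by (1). Statement (c) is proved in the same way.

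There are at most $(m+1)8^N$ coefficients to consider. By the Schwartz–Zippel lemma [26], each vanishes with probability at most $(n+K)/|\mathbb F|$. ∎

The matrices $P_X$ have exponentially many entries, of exponential degree. The algorithm stores only a small approximation of each.

## 6. An exact algorithm

### 6.1 Rounding a matrix

Let $s$ be an integer and $M$ an $N\times N$ matrix over $\mathbb F[\theta]$. We say that $(s,M)$ *represents* a nonzero matrix $P$ *with precision* $d\ge1$ if
$$\theta^sM^\wedge=P+O(\theta^{\operatorname{ord}P+d}).$$
In that case $\theta^sM^\wedge$ and $P$ have the same order.

Truncating the entries of $M$ at a fixed distance above their least order would not preserve such a relation, because the minors may have much larger order. We truncate a factorization instead.

**Proposition 6.** Let $M$ have degree at most $g$, and let $d\ge1$. With a number of field operations polynomial in $N$, $g$ and $d$, one can compute $\omega=\operatorname{ord}M^\wedge$. If $\omega$ is finite, one can also compute a pair $(s,M')$ that represents $M^\wedge$ with precision $d$ and has $\deg M'\le4d$.

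*Proof.* Put $\lambda=Kg+d$. Perform Gaussian elimination modulo $\theta^\lambda$, always pivoting on an entry of least order. This gives
$$M\equiv U\Sigma V\pmod{\theta^\lambda},\qquad\Sigma=\operatorname{diag}(\theta^{d_1},\dots,\theta^{d_N}),\quad 0\le d_1\le\dots\le d_N\le\lambda,$$
where $U$ and $V$ are polynomial matrices that are invertible at $\theta=0$. Hence $M^\wedge\equiv U^\wedge\Sigma^\wedge V^\wedge\pmod{\theta^\lambda}$, and the right side has order $d_1+\dots+d_K$. A nonzero minor of $M$ has order at most $Kg$. So $M^\wedge=0$ if this sum exceeds $Kg$, and otherwise $\omega=d_1+\dots+d_K$.

In the latter case, define
$$d_i'=d+\max\bigl(-d,\ \min(d,\ d_i-d_K)\bigr)\in[0,2d].$$
Let $\Sigma'=\operatorname{diag}(\theta^{d_i'})$ and $\omega'=d_1'+\dots+d_K'$. For a set $I$ of $K$ indices,
$$\sum_{i\in I}d_i-\omega=\sum_{i\in I,\ i>K}(d_i-d_K)+\sum_{i\notin I,\ i\le K}(d_K-d_i).$$
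All terms on the right are nonnegative. Passing to the primed numbers replaces each term by its minimum with $d$. So the sum is unchanged if it is below $d$, and otherwise it stays at least $d$. Therefore
$$\theta^{-\omega}\Sigma^\wedge\equiv\theta^{-\omega'}\Sigma'^\wedge\pmod{\theta^d},$$
and both sides are polynomial matrices.

Let $U'$ and $V'$ be $U$ and $V$ reduced modulo $\theta^d$, and put $M'=U'\Sigma'V'$. Then $\deg M'\le4d$. Since $\lambda-\omega\ge d$, we have $\theta^{-\omega}M^\wedge\equiv\theta^{-\omega'}M'^\wedge\pmod{\theta^d}$. Take $s=\omega-\omega'$. ∎

Put $\Delta=(2m+3)\Gamma$. To *round* a pair $(s,M)$ means to apply Proposition 6 with $d=\Delta$ and to add the new exponent to $s$. If the pair represented $P$ with some precision at most $\Delta$, the rounded pair does so with the same precision.

### 6.2 Algorithm A1

*Initialization*

**Step 1.** Choose a field as in Proposition 5, and choose all the random elements.

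**Step 2.** For each letter $S$, form the $N\times N$ matrix $M_0$ whose $(u,v)$ entry is the total weight of the paths from input $u$ to output $v$. Here each task vertex on a path contributes an extra factor $\theta^{-(\Delta+\Gamma)}$. Put
$$M=\theta^{n(\Delta+\Gamma)}M_0,\qquad s=(|S|-Kn)(\Delta+\Gamma).$$
If $\operatorname{ord}\theta^sM^\wedge>\Gamma$, stop and report that no schedule exists. Otherwise record this order as $\mu_S$, and round $(s,M)$ to get $(s_S,M_S)$.

*Iterative procedure*

**Step 3.** For each symbol $X=YZ$ in turn, put $M=M_YD_XM_Z$ and $s=s_Y+s_Z$. If $\operatorname{ord}\theta^sM^\wedge>\mu_Y+\mu_Z+2\Gamma$, stop and report that no schedule exists. Otherwise record this order as $\mu_X$, and round $(s,M)$ to get $(s_X,M_X)$.

*Solution*

**Step 4.** Compute the order $\nu$ of $\theta^{s_{X_*}}\operatorname{tr}(D_0M_{X_*})^\wedge$. If $\nu>\mu_{X_*}+\Gamma$, report that no schedule exists. Otherwise return $E(K)=WT-\nu$.

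### 6.3 Correctness and complexity

**Theorem 1.** Let the benefits be integers in $[0,W]$, and let $0<\delta<1$.

(i) With probability at least $1-\delta$, Algorithm A1 solves Problem B. Its running time is polynomial in $n$, $K$, $m$, $W$ and $\log(1/\delta)$. On the same event, if a schedule exists, the arcs of one fixed optimal routing on any requested day can be found within the same time bound.

(ii) For harmonic periods, Problem A can be solved in the same sense, including the optimal number of drones, in time polynomial in $n$, $\log H$, $W$ and $\log(1/\delta)$.

*Proof.* Assume the conclusions of Proposition 5. We show by induction that the $r$-th symbol $X$ is handled correctly. This means that the algorithm stops there if $\mu_X=\infty$, and that otherwise $(s_X,M_X)$ represents $P_X$ with precision $\Delta-2r\Gamma$. This precision is at least $3\Gamma$.

*Letters.* By the Lindström–Gessel–Viennot lemma [12,13], each minor of $M_0$ is the signed sum of the weights of systems of vertex-disjoint paths. A system that misses a task loses a factor $\theta^{-(\Delta+\Gamma)}$. Hence in Step 2
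$$\theta^sM^\wedge=P_S+O(\theta^{\Delta+\Gamma}).$$
Either $\mu_S=\infty$ and $P_S=0$, or $\operatorname{ord}P_S=\mu_S\le\Gamma$. So the test is correct, and the precision is at least $\Delta$.

*Concatenations.* Both factors are represented with precision $d=\Delta-2(r-1)\Gamma>2\Gamma$. By the Cauchy–Binet formula, in Step 3
$$\theta^sM^\wedge=P_X+O(\theta^{\mu_Y+\mu_Z+d}).$$
If $\mu_X=\infty$, then $P_X=0$ and the algorithm stops. Otherwise (2) shows that it does not stop, and that the precision is at least $d-2\Gamma$. This completes the induction. Stopping is justified because a routing of $X_*$ restricts to a routing of every symbol.

*The value.* The trace in Step 4 equals $\operatorname{tr}(D_0^\wedge P_{X_*})+O(\theta^{\mu_{X_*}+3\Gamma})$. The first term has order $\min_Af_{X_*}(A,A)$. By Proposition 4, this is either infinite or at most $\mu_{X_*}+\Gamma$. So Step 4 is correct, by Proposition 3.

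*A requested day.* Start with $U$ equal to all slots. Go through the slots in a fixed order, and delete each one whose deletion leaves the order of $\theta^{s_{X_*}}\operatorname{tr}((D_0|U)M_{X_*})^\wedge$ equal to $\nu$. By Proposition 5(c), the final $U$ is a minimal set containing an optimal $A$. So it is an optimal $A$.

Now descend the derivation tree towards the requested day. At a symbol $X=YZ$ with known ends $A$ and $B$, apply the same deletion procedure to the $(A,B)$ minor of $M_Y(D_X|U)M_Z$, multiplied by $\theta^{s_Y+s_Z}$. The order to be preserved is $f_X(A,B)\le\mu_Y+\mu_Z+2\Gamma$, while the error has order at least $\mu_Y+\mu_Z+3\Gamma$. By Proposition 5(b), we obtain a set $C$ attaining the minimum in (1). Continue in the factor that contains the day. At a letter, solve a minimum-cost flow problem by a fixed deterministic method.

Each choice depends only on $X$, $A$, $B$ and the stored random elements. The answers for different days therefore belong to the same routing.

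*Running time.* The matrices have size $N=3nK$ and degree $O(n\Delta)$. Field elements and the exponents $s_X$ have polynomially many bits. Path sums in an acyclic graph are computed by dynamic programming. The trace of a matrix of $K\times K$ minors is, up to sign, a coefficient of the characteristic polynomial. The number $T$ is computed along the program. All steps thus take polynomial time, which proves (i).

For (ii), construct the program of Proposition 1. Run Algorithm A1 for $K=1,\dots,n^2(n+3)$, each time with error probability $\delta/(n^2(n+3))$, and take the best ratio $E(K)/K$. Proposition 2 shows that this is the optimum. ∎

## 7. Short optimal schedules for benefits of any size

In this section the benefits are arbitrary nonnegative reals, and $W$ is any upper bound on them. Order the arcs of the graph of a word first by day, and then by a fixed order within each letter. Among the cheapest routings from $A$ to $B$, call the one with the lexicographically least incidence vector the *best*.

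The restriction of a best routing to any interval of days is best for its own ends. Otherwise, replacing that part would improve the whole.

A word can have exponentially many best routings, but they span only a small space.

**Proposition 7.** For every word $X$, the incidence vectors of its best routings, over all $A$ and $B$, lie in an affine space of dimension at most $N^2$.

*Proof.* Perturb the negated costs to obtain real arc weights $w(u,v)$ for which each best routing is the unique heaviest routing with its ends.

Let $I$ be the set of vertices other than the slots of the first and last midnights. Form a matrix $\Phi$ whose rows are the first slots and $I$, and whose columns are $I$ and the last slots. For a real parameter $\tau>1$, put $\Phi(u,v)=\tau^{w(u,v)}$ for each arc, $\Phi(v,v)=1$ for each slot $v\in I$, and zero elsewhere.

The graph is acyclic. Hence the nonzero terms of the determinant of $\Phi[A\cup I,\,I\cup B]$ correspond exactly to the routings from $A$ to $B$. Suppose there is such a routing, and let $x_{AB}$ be the best one. As $\tau\to\infty$, its term dominates. So the submatrix is invertible for large $\tau$.

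Let $G_{AB}$ be the inverse, padded with zeros to the shape of the transpose of $\Phi$. By Cramer's rule, $\Phi(u,v)G_{AB}(v,u)$ is the sum of the determinant terms that use $(u,v)$, divided by the determinant. Therefore, for every arc,
$$\Phi(u,v)\,G_{AB}(v,u)\longrightarrow x_{AB}(u,v)\qquad(\tau\to\infty).\tag{3}$$

Let $\Phi_r$ consist of the rows of $\Phi$ indexed by $I$, and $\Phi_c$ of the columns indexed by $I$. Both have rank $|I|$. The products $\Phi_rG_{AB}$ and $G_{AB}\Phi_c$ are the corresponding rows and columns of identity matrices, so they do not depend on $(A,B)$.

The difference of two matrices $G_{AB}$ thus vanishes on the column space of $\Phi_c$, which has codimension $N$. It takes values in the kernel of $\Phi_r$, which has dimension $N$. Such linear maps form a space of dimension $N^2$.

For each large $\tau$, the vectors on the left of (3) are the images of the $G_{AB}$ under one linear map. Any $N^2+2$ of them are therefore affinely dependent. Affine dependence is preserved in the limit. ∎

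A *linear description* consists of the following rational data:

- a root vector;
- two matrices for each symbol $X=YZ$;
- an output matrix for each letter.

Assign the root vector to the root of the derivation tree. At a node $X=YZ$, multiply the node's vector by the two matrices of $X$ to get the vectors of its children. At a leaf, multiply by the output matrix. The description is *valid* if the outputs are the daily incidence vectors of a routing from some $A$ to $A$. Any one day can be read from it with at most $m$ matrix–vector products.

**Theorem 2.** Let the benefits be arbitrary nonnegative reals, and suppose that Problem B is feasible. Then some optimal routing has a linear description whose node vectors have dimension at most $N^2+1$ and whose entries have $O(N^2\log N)$ bits.

The validity of a linear description can be checked in deterministic polynomial time, and for rational benefits its cost can be computed in polynomial time. Consequently, for harmonic periods and benefits written in binary, deciding whether the optimum of Problem A is at least a given rational number belongs to NP.

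*Proof.* Let $V_X$ be the linear span of the best routings of $X$. By Proposition 7, $\dim V_X\le N^2+1$. Choose a basis of $V_X$ consisting of best routings.

For $X=YZ$, restriction to the two factors maps $V_X$ linearly into $V_Y$ and into $V_Z$. Use the matrices of these two maps. Use the basis itself as the output matrix of a letter. As the root vector, use the coordinates of the best routing from $A$ to $A$, for an optimal $A$.

Every entry is then either $0$, $1$, or a coordinate of a $0/1$ vector in a basis of $0/1$ vectors. By Cramer's rule, such a coordinate is a ratio of two $0/1$ determinants of size at most $N^2+1$. This gives the bound on the number of bits.

Next consider any linear description. It is valid if and only if the following conditions hold.

- At each leaf, all arc values and all slot degrees are $0$ or $1$, every task has one entering and one leaving arc, and the input degrees sum to $K$.
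- At each node $X=YZ$, the output degrees on the last day of $Y$ equal the input degrees on the first day of $Z$.
- At the root, the output degrees on the last day equal the input degrees on the first.

Each condition is a system of equations of degree at most two in the vector $v$ of the node. The system depends only on the symbol, apart from the one extra check at the root. So the conditions are linear in the *lift* $(1,v)\otimes(1,v)$. Moreover, the lift of a child is a linear function of the lift of its parent.

Go through the symbols from last to first. For each symbol, collect the vectors passed down from those already retained. Retain a maximal subfamily with linearly independent lifts. By induction, these lifts span the lifts at all nodes carrying that symbol, so it suffices to check the retained vectors. There are polynomially many of them, and each is a product of at most $m$ given matrices with the root vector.

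The cost below a node is a linear function of its vector. These functions are computed from the first symbol to the last.

Finally, for Problem A use the program of Proposition 1. A certificate consists of a number $K\le n^2(n+3)$ and a linear description. Propositions 2 and 3 show that such certificates are sound and complete. ∎

## 8. Arbitrary periods

**Theorem 3.** For arbitrary periods, deciding whether the optimum of Problem A is at least a given rational number is PSPACE-complete. It remains so when all setups are zero, all benefits lie in $\{5,6,7\}$, and the optimal fleet has two drones.

*Proof.* For membership, guess $K\le n^2(n+3)$ and a set $A$. Then guess a routing from $A$ to $A$ day by day, keeping only the date, the current slots and the accumulated cost. This uses polynomial space, and Savitch's theorem removes the guessing.

For hardness, take a quantified Boolean formula with $v\ge1$ variables, whose quantifier-free part is in conjunctive normal form.

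*Step 1: a product of permutations.* We use the commutator construction of [23]. Products in the symmetric group on $\{1,\dots,5\}$ are read from left to right. Every 5-cycle is a commutator $\beta\gamma\beta^{-1}\gamma^{-1}$ of two 5-cycles.

Let $\xi$ be a node of the formula's evaluation tree, and let $g_0,g_1$ be permutations such that $g_1g_0^{-1}$ is a 5-cycle. We define a word $[\xi;g_0,g_1]$ whose product is $g_1$ if $\xi$ is true and $g_0$ if it is false. At a leaf it is that single permutation. At a universal node with children $\xi_0,\xi_1$, write $g_1g_0^{-1}=\beta\gamma\beta^{-1}\gamma^{-1}$ and take
$$[\xi_0;\mathrm{id},\beta]\ \ [\xi_1;\mathrm{id},\gamma]\ \ [\xi_0;\mathrm{id},\beta^{-1}]\ \ [\xi_1;g_0,\gamma^{-1}g_0].$$
At an existential node, exchange the roles of true and false. At the root let $g_1=\mathrm{id}$, and let $g_0$ be a 5-cycle.

This gives permutations $\pi_0,\dots,\pi_{4^v-1}$ whose product fixes $1$ if and only if the formula is true. Put $\pi_t=\mathrm{id}$ for $t\ge4^v$.

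The base-4 digits of $t$ determine the pair $(g_0,g_1)$ at the leaf through a finite automaton. Their parities give the truth assignment. So $\pi_t$ is computed from the bits of $t$ by a branching program of polynomial size.

*Step 2: reading the date through its residues.* Let $H\ge4^v$ be the product of the first $2v$ primes. By the Chinese remainder theorem, a number $t<H$ is the sum, modulo $H$, of $2v$ precomputed numbers selected by its residues. Iterated addition, followed by comparison with the first $2v$ multiples of $H$ and a subtraction, computes the bits of $t$ in depth $O(\log v)$. These circuits can be constructed in polynomial time (compare [24]).

Barrington's theorem [23] converts a circuit of fan-in two and depth $h$ into a branching program of width five and length at most $4^h$. Substitute these programs for the bit queries in Step 1, arrange the result in layers, and let each state remember a starting point in $\{1,\dots,5\}$. In polynomial time we obtain:

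- sets $U_0,\dots,U_L$, where $L\ge2$ and $U_0=U_L=\{1,\dots,5\}$;
- for each $\ell=1,\dots,L$, a prime $q_\ell$ dividing $H$;
- for each residue $r$ modulo $q_\ell$, a map $\sigma_{\ell,r}:U_{\ell-1}\to U_\ell$.

For $0\le t<H$, applying the maps $\sigma_{\ell,\,t\bmod q_\ell}$ in order gives $\pi_t$.

*Step 3: the timetable.* Each day consists of *rounds* $1,\dots,L$. In round $\ell$, for each $u\in U_\ell$ in turn, there is a daily task $Q(\ell,u)$ followed by one task $R(\ell,u,r)$. The type $R(\ell,u,r)$ has period $q_\ell$ and phase $r$, so exactly one value of $r$ occurs on each day. These tasks do not overlap, and we call them the *main sequence*.

Two further tasks, $Z_1$ and $Z_2$, have period $H$. They take place simultaneously on day $0$, before round 1. All setups are zero.

Each benefit is $5$ plus a *bonus*. The bonus is $1$ for:

- each pair of types that are consecutive somewhere in the main sequence, including across midnight;
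- the last types $R(L,\cdot,\cdot)$ of a day followed by $Z_2$;
- $Z_2$ followed by the first type of a day;
- $Q(L,1)$ followed by $Z_1$.

The bonus is $2$ for:

- $Q(\ell-1,u')$ followed by $R(\ell,u,r)$, if $\sigma_{\ell,r}(u')=u$, where $Q(0,u')$ means $Q(L,u')$;
- $Z_1$ followed by $R(1,u,r)$, if $\sigma_{1,r}(1)=u$.

All other bonuses are $0$.

One drone cannot perform both $Z_1$ and $Z_2$. Two drones can do all the tasks and achieve a ratio of at least $5T/2$. Three or more achieve at most $7T/3<5T/2$. So the optimal fleet has two drones.

*Step 4: the optimum.* Consider a schedule with two drones. Between tasks of the main sequence, call the drone that performed the latest one *active*, and the other *resting*. Immediately after $Z_1$ and $Z_2$, the resting drone is the one that performed $Z_1$.

A link with bonus $2$ into round $\ell$ must be flown by the resting drone. After it, the last tasks of both drones belong to round $\ell$. So each round receives at most one such link, and
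$$E\le6T+LH.$$
Equality holds if and only if every link has a positive bonus and every round receives a link with bonus $2$.

Suppose equality holds. The drone of $Z_1$ must fly the bonus-2 link of the first round, which leads to $R(1,u,0)$ with $u=\sigma_{1,0}(1)$. The other drone has just performed $Q(1,u)$, and it now rests.

In general, suppose the resting drone last performed $Q(\ell,u)$ and the task $R(\ell,u,\cdot)$ of that day is over. Within the main sequence, no positive bonus is available to this drone before the next round. So it rests until then, and it must fly the bonus-2 link of that round. After this link, the new resting drone has last performed the task $Q$ indexed by the image of $u$ under the map of that round.

By induction, at the end of day $H-1$ the resting drone has last performed $Q(L,u)$, where $u$ is the image of $1$ under $\pi_0\pi_1\cdots\pi_{H-1}$. Its next task is $Z_1$ or $Z_2$, and the bonus is positive only if $u=1$. Conversely, if $u=1$, the schedule just described attains equality.

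Hence the optimum of Problem A is at least $(6T+LH)/2$ if and only if the formula is true. ∎

## 9. Conclusion

We have studied the maximum average benefit of a fleet of drones when tasks have different periods and all tasks and setups are shorter than a day. For small integer benefits, the arithmetic of the periods determines the difficulty. Harmonic periods admit an exact randomized algorithm that is polynomial in the number of tasks and in the logarithm of the hyperperiod. Arbitrary periods make the problem PSPACE-complete. For harmonic periods and benefits of any size, optimal schedules still have short, verifiable descriptions, so that case is not PSPACE-hard unless NP = PSPACE.

Two questions remain open. The first is whether the harmonic case can be solved in time polynomial in $\log W$, that is, whether the description of Theorem 2 can be found efficiently. The second is whether Algorithm A1 can be made deterministic.
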